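# Stale Forecasts as a Strategy: A Nearly Minimax Controller for Each Deterministic MDP under Dynamic Temporal Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of a finite, deterministic, time varying Markov decision process (MDP). Its rewards are arbitrary numbers in $[0,1]$, announced through nested intervals whose width at lead time $k$ is at most $g(k)$. We show that one deterministic controller, which is not told $g$, is nearly minimax on each such MDP separately and for every non-decreasing $g$. For any chosen $\delta\in(0,1]$, its worst case regret is at most $O(\delta^{-3})$ times that of the best randomized algorithm designed for that MDP, when the latter has intervals of width $g(\lfloor(1+\delta)k\rfloor)$. No diameter or mixing assumption is needed, and the factor is independent of the number of states and the horizon. The controller plans without discounting, but reads the forecast at lead $k$ only once every $\Theta(1+\delta k)$ steps. The proof characterizes the minimax regret combinatorially, with the same slack. We also show that planning with a fixed non-increasing discount sequence cannot give such a guarantee, even if the sequence is tuned to the MDP and to $g$, and that our guarantee fails under stochastic transitions.

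---

An operator who schedules a battery against wind and prices receives a revised forecast at every step. Garg, Jayram, and Narayanaswamy (2013) named this setting *dynamic temporal uncertainty* and sought a theoretical basis for using Model Predictive Control (MPC) in it. They showed that ordinary MPC can collect no reward at all, even from exact predictions. They also showed that discounting repairs the failure, with a regret bound in terms of the diameter of the MDP and the accuracy of the forecasts.

A bound of this kind describes the hardest MDP with a given diameter. An operator has one particular system, and wants to know two things about it. How much do imperfect forecasts cost on this system? Could a controller designed for this system do much better than a generic planner?

We answer both questions for deterministic MDPs with arbitrary bounded rewards, up to an arbitrarily small stretch of the lead times and a factor depending only on that stretch. Specifically, we

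- give an MPC algorithm that is nearly minimax, in this sense, on every such MDP and for every uncertainty function (Theorem 1),
- show that no fixed non-increasing discount sequence has this property, however it is tuned (Theorem 2),
- characterize the minimax regret by a packing of two-way choices along a single path (Theorems 3 and 4),
- and show that our guarantee does not extend to stochastic transitions (Theorem 6).

## Storage management on several time scales

A battery that fills in $\rho$ steps has diameter $\rho$, but real schedules have more structure than one number records. A vehicle that must be full each morning makes forecasts beyond the next morning irrelevant. An outage can lock in a decision for hours. Retiring a unit cannot be undone at all.

These features can occur in one system, and they call for different planning horizons. After discretization, all of them fit in a time varying deterministic MDP. Our upper bounds apply to any bounded welfare function on such a system. Our lower bounds use the freedom to choose rewards arbitrarily.

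## The MDP and forecast model

A deterministic MDP with horizon $T$ is a layered multigraph $G$. Layer $t$ is the finite set of states at time $t$, and layer $0$ is the start state. The finitely many edges from layer $t$ to layer $t+1$ are the actions at step $t$. Every state has an outgoing edge. Merging the final states changes nothing, so we let layer $T$ be a single state. We continue $G$ beyond it by one infinite path whose rewards are known to be zero.

An **uncertainty function** is a non-decreasing map $g:\{0,1,\dots\}\to[0,1]$. An **input** assigns a reward $r(e)\in[0,1]$ to each edge. To an edge $e$ of step $s$ it also assigns closed intervals
$$[0,1]\supseteq I_0(e)\supseteq\dots\supseteq I_s(e)\ni r(e),\qquad |I_t(e)|\le g(s-t).$$
Before acting at time $t$, an online algorithm has seen all intervals issued up to time $t$ and the rewards of all earlier steps. We write $f_t(e)=\min I_t(e)$. **Exact lookahead** $L$ is the case where $g(k)=0$ for $k\le L$ and $g(k)=1$ otherwise.

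The regret is $OFF-ON$, where $OFF$ is the reward of the best path and $ON$ is the reward of the algorithm. Let $\mathrm{Reg}(A;G,g)$ be the supremum over inputs of the expected regret of $A$. The **minimax regret** is
$$R(G,g)=\inf_A\mathrm{Reg}(A;G,g),$$
where $A$ may be randomized and may depend on $G$ and $g$. The input is fixed before $A$ tosses its coins.

For $\kappa\ge1$, the **stretched** uncertainty function is $g_\kappa(k)=g(\lfloor\kappa k\rfloor)$. Our controller $A_m$, given below as Algorithm 1, has one integer parameter $m\ge2$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1]$ and $m=1+\lceil5/\delta\rceil$. For every deterministic MDP $G$ and every uncertainty function $g$,*
$$\mathrm{Reg}(A_m;G,g)\le C\delta^{-3}\,R(G,g_{1+\delta}).$$

For example, with exact lookahead $L$, the controller is within a factor $C\delta^{-3}$ of every algorithm with lookahead $\lfloor L/(1+\delta)\rfloor$. There is no additive term. When $g(2k)=O(g(k))$, the stretch can be dropped (Corollary 5).

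## Why discounting is not enough

Given weights $1=\gamma_0\ge\gamma_1\ge\dots\ge0$, a **weighted planner** finds at time $t$ a path $e_t,e_{t+1},\dots$ from its current state that maximizes $\sum_k\gamma_kf_t(e_{t+k})$, and takes its first edge. Ties are broken deterministically. This class includes geometric discounting, ordinary MPC with any fixed horizon, and tapered horizons.

**Theorem 2.** *For every integer $c\ge1$ and every even square $n\ge4$, there are $G$ and $g$ such that $R(G,g_c)\le9c\sqrt n$, while every weighted planner $A$ has $\mathrm{Reg}(A;G,g)\ge n/8$.*

*Proof.* Put $L=cn$ and $\epsilon=n^{-1/2}$. Let $g(k)=0$ for $k\le L$ and $g(k)=\epsilon$ otherwise.

**The MDP:** A *fork* consists of two equally long branches that share only their endpoints. A *ladder* has one state in each end layer, an upper and a lower state in each interior layer, and an edge between any two states of consecutive layers. We join in series:

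- $n^2$ short forks, with $n+1$ steps each,
- one long fork, with $5L$ steps,
- $\sqrt n$ ladders, with $3L+1$ steps each.

**A good algorithm:** Under $g_c$, rewards are exact up to lead $n$. Choosing the branch with the larger lower forecast loses nothing on a short fork and at most $5L\epsilon$ on the long one. Cut each ladder into $3c+1$ blocks of at most $n$ steps, and follow a best path for each block. Any other path can be joined in one step, so each block loses at most $1$. The total is at most $(8c+1)\sqrt n$.

**The weighted planner:** There are three cases. Unspecified rewards are zero and unspecified forecasts are exact.

Suppose first that $\gamma_n<1-\frac1{4n}$. In each short fork, put $1-\frac1{4n}$ on the first edge of one branch and $1$ on the last edge of the other. The planner always takes the former, and loses $n/4$ in total.

Suppose next that $\gamma_n\ge1-\frac1{4n}$ and $\gamma_{3L}<\frac12$. In the long fork, put $1$ on the first $n$ edges of one branch. On the other, put $1$ on $3n/2$ consecutive edges starting at lead $3L$. The weighted totals are at least $n-\frac14$ and less than $3n/4$ respectively, so the planner loses $n/2$.

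Suppose finally that $\gamma_n\ge1-\frac1{4n}$ and $\gamma_{3L}\ge\frac12$. Number the steps of each ladder $0,\dots,3L$. At interior steps, staying on a side pays $\frac12$. Crossing at a step $i\le n$ pays $\frac12-\xi_i$, where $\xi_i=\epsilon(n+i)/(8n)$, and later crossings pay $0$. For $1\le i\le n$, both staying edges of step $2L+i-1$ carry an extra $\epsilon$, and are first announced as $[\frac12,\frac12+\epsilon]$. At time $i$ we reveal this bonus on the side opposite the planner, and at time $i+1$ on the other side.

At time $i$, the opposite side therefore looks better by a weighted amount of at least $\epsilon/2>\xi_i$. Crossing at once costs $\xi_i$. Crossing at a step $j\in(i,n]$ has weighted cost at least $(1-\frac1{4n})(1+\frac1{2n})\xi_i>\xi_i$, and crossing later has weighted cost at least $\frac14>\xi_i$. So the planner crosses at each of the steps $1,\dots,n$. It loses at least $n\epsilon/8$ per ladder and $n/8$ in total. □

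## Quantifying the uncertainty of a single MDP

Call two paths $q,q'$ through the same layers $b,\dots,d$ a pair of **lanes** of length $\ell=d-b+1$. We write $q_t$ for the state of $q$ at time $t$. For rewards $\hat r$ in $[0,1]$, let $F(x,y)$ be the largest reward of a path from $x$ to $y$, or $-\infty$ if there is no such path. The **separation** of the lanes is
$$\sigma(q,q')=\max_{\hat r}\big[\hat r(q)+\hat r(q')-F(q_b,q'_d)-F(q'_b,q_d)\big],\tag{1}$$
where $\hat r$ ranges over the rewards that make each lane a best path between its own endpoints.

Thus $\sigma$ is the largest total price that can be put on changing lanes in the two directions. Taking $\hat r=0$ shows that $\sigma\ge0$, and that $\sigma=\infty$ if either change is impossible. If the lanes share a state, swapping their tails shows that $\sigma=0$.

Fix a path $p$ from the start state. A **dilemma along $p$** is one of the following.

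- A pair of lanes of length $\ell\ge1$ with $\sigma>0$, together with an interval $[a,z)$ such that each lane is part of a path from $p_a$ to $p_z$. Its **zone** is $[a,z)$ and its **weight** is $\min\{\sigma,\ \ell g(\ell)\}$. Since the lanes are disjoint, $a<b\le d<\min\{z,T\}$.
- A pair of parallel edges from $p_t$ to $p_{t+1}$. Its length is $0$, its zone is $[t,t+1)$, and its weight is $g(0)$.

Let $\Gamma(G,g)$ be the largest total weight of a family of dilemmas with disjoint zones along a single path. This quantity takes the place of the effective uncertainty of Garg, Jayram, and Narayanaswamy (2013).

For comparison with their bound, suppose that every state can reach every state $\rho$ layers later. Lanes with $\ell>\rho$ then have $\sigma\le2\rho$, because a crossing path can copy a lane until its last $\rho$ steps. So every dilemma of length $\ell\ge1$ has weight at most $\min\{2\rho,\ell g(\ell)\}$, and
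$$\frac{\Gamma(G,g)}T\le\inf_{H\ge1}\Big(g(H)+\frac{2\rho}H\Big).\tag{2}$$
The left side can be much smaller than the right. For instance, if every $D$th layer is a single state, then $\Gamma=0$ under exact lookahead $D$.

## Staleness as a strategy for online optimization

The planner in the last case of Theorem 2 keeps changing course in response to news about the distant future. Our algorithm gives distant rewards their full weight, but limits how often news about them is read.

> **Algorithm 1** (The controller $A_m$)
>
> **Setup:** A table holding a number $\tilde r(e)$ for each edge.
>
> **At time $0$:** Set $\tilde r(e)=f_0(e)$ for all $e$.
>
> **At time $t>0$:** Let $2^v$ be the largest power of two dividing $t$. Set $\tilde r(e)=f_t(e)$ for the edges of the steps in $[t,\ t+2m\,2^v)$. Leave the other entries unchanged.
>
> **Output at time $t$:** The first edge of a path from the current state with the largest total $\tilde r$.

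For the proofs of Theorems 3 and 4, set $\kappa=(m+1)/(m-1)$.

**Theorem 3.** *For every $m\ge2$, every deterministic MDP $G$ and every uncertainty function $g$,*
$$\mathrm{Reg}(A_m;G,g)\le185\,m\,\Gamma(G,g_\kappa).$$

Fix an input and let $p$ be the path followed by $A_m$. Let $V(x)$ be the largest true reward obtainable from state $x$. If the algorithm takes edge $e_t$ at time $t$, define
$$\mathrm{loss}(t)=V(p_t)-r(e_t)-V(p_{t+1})\ge0.$$
The regret is the sum of these losses. The proof finds an appropriate planning horizon for each part of the run, and charges the loss there to a dilemma of comparable length.

**Widths:** For a positive integer $w$, let $K(w)$ be the least of $1,2,4,\dots$ with $w\le2mK(w)$. Call $w$ a *width* if $K(w)$ divides it. The widths are $1,\dots,2m$, followed by the numbers $nK$ with $m<n\le2m$ and $K=2,4,8,\dots$.

Let $w^+$ be the next width after $w$. For $w\ge2$ the previous width is $w^-=w-K(w)$, and $w^-\ge w/2$. Put $\ell(w)=w-K(w)+1$. Then
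$$\ell(w)\ge w/2,\qquad w^+-1\le\kappa\,\ell(w).\tag{3}$$
For $w<2m$, the second inequality holds because $w^+-1=\ell(w)$. For $w\ge2m$, it follows from $K(w)\le K(w^+)\le w/m$.

**Cells:** A *cell* is a pair $(a,w)$, where $w$ is a width and $a\in[0,T)$ is a multiple of $K(w)$. Its *base* is $[a,a+K(w))$ and its *zone* is $[a,a+3w)$. Its *parent* is the cell of width $w^+$ whose base contains its base. A cell's zone lies inside its parent's zone. The cells whose bases contain a given time form a chain, with one cell of each width.

**Lemma 1.** *Let $(a,w)$ be a cell with base $J$. There are lanes $q,q'$ through layers $a+K(w),\dots,a+w$, both reachable from $p_a$, such that*
$$\mathrm{loss}(J)\le w\,g(w-1)+\sigma(q,q').$$

*Proof.* Write $K=K(w)$, $b=a+K$ and $d=a+w$. At time $a$, the table is refreshed on all of $[a,d)$, since $w\le2mK$. If $J$ contains a later time $t$, then $K\ge2$, and the refresh at $t$ ends before $t+mK<a+(m+1)K\le d$. So the entries for steps $d,d+1,\dots$ stay fixed during $J$.

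Let $r'$ agree with $r$ before step $d$, and with these fixed entries from step $d$ on. Let $V'$ be its value function. Let $\tilde V_t$ be the value function of the table used at time $t$.

Because the intervals are nested, table entries never decrease. During $J$ they are also at most $r'$. The choice of $e_t$ gives $\tilde V_t(p_t)\le r(e_t)+\tilde V_t(p_{t+1})$. Chaining these inequalities over $t\in J$ yields
$$\tilde V_a(p_a)\le\sum_{t\in J}r(e_t)+V'(p_b).$$
The table at time $a$ differs from $r'$ by at most $g(w-1)$ at each step of $[a,d)$, and agrees with it afterwards. Hence
$$V'(p_a)\le w\,g(w-1)+\sum_{t\in J}r(e_t)+V'(p_b).\tag{4}$$

Let $y$ be the state at time $b$ of an $r$-optimal path from $p_a$. Since $r=r'$ on $J$, we have $V(p_a)-V'(p_a)\le V(y)-V'(y)$. Together with (4), this gives
$$\mathrm{loss}(J)\le w\,g(w-1)+\big[V(y)-V(p_b)\big]+\big[V'(p_b)-V'(y)\big].\tag{5}$$

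Let $q$ follow an $r$-optimal path from $y$, and let $q'$ follow an $r'$-optimal path from $p_b$, both up to layer $d$. On these steps $r=r'$, and each lane is a best path between its endpoints. With $F$ computed from $r$,
$$V(y)=r(q)+V(q_d),\qquad V(p_b)\ge F(q'_b,q_d)+V(q_d),$$
$$V'(p_b)=r(q')+V'(q'_d),\qquad V'(y)\ge F(q_b,q'_d)+V'(q'_d).$$
By (1), the two brackets in (5) sum to at most $\sigma(q,q')$. □

For a cell $\nu=(a,w)$, let $\chi(\nu)$ be the largest separation of a dilemma along $p$ with length $\ell(w)$ and zone $[a,a+3w)$. Set $\chi(\nu)=0$ if there is no such dilemma. Define
$$\phi(\nu)=\min\{\chi(\nu),\ w\,g(w^+-1)\},$$
and call $\nu$ **saturated** if $\chi(\nu)\ge w\,g(w^+-1)$. By (3), whenever $\phi(\nu)>0$, the zone of $\nu$ holds a dilemma whose weight under $g_\kappa$ is at least $\phi(\nu)/2$.

The lanes of Lemma 1 might not return to $p$ within the zone. The next lemma shows that a slow return creates a dilemma at a larger width. This is what replaces a diameter assumption.

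**Lemma 2.** *If no proper ancestor of the cell $(a,w)$ is saturated, then every state of layer $a+w$ that is reachable from $p_a$ can reach $p_{a+3w}$.*

*Proof.* Put $d=a+w$ and let $y$ be such a state. Let $\tau\ge d$ be the earliest time at which a path from $y$ meets $p$. It exists because all paths coincide from time $T$ on. Suppose that $\tau>a+3w$.

Let $(a',w')$ be the first ancestor with $\tau\le a'+3w'$. Let $(a'',w'')$ be the cell just before it on the chain starting at $(a,w)$. Then
$$d+w''\le a''+K(w'')+2w''\le a''+3w''<\tau.$$

Take a path from $y$ to $p_\tau$, and the path $p$ itself, and restrict both to layers $d,\dots,d+w''$. These lanes have length $w''+1=\ell(w')$. Their separation is infinite, because $y$ cannot reach $p_{d+w''}$. Each is part of a path from $p_{a'}$ to $p_{a'+3w'}$. Thus $(a',w')$ is saturated, a contradiction. □

*Proof of Theorem 3.* If $g\equiv0$, the table is exact and the regret is zero. Otherwise no sufficiently wide cell is saturated, since no dilemma is longer than $T$.

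Call a cell **critical** if it has a saturated child and none of its proper ancestors has one. There are finitely many critical cells, and their bases are disjoint. Neither a critical cell nor any of its ancestors is saturated.

*Times outside the critical bases.* Let $t<T$ be such a time. Then no cell on the chain of $t$ is saturated. By Lemma 2, every successor of $p_t$ can reach $p_{t+3}$. Two distinct successors would form a dilemma of length $1$ with infinite separation, which would saturate the cell $(t,1)$. So all edges leaving $p_t$ are parallel.

The entries of step $t$ are fresh at time $t$. Hence $\mathrm{loss}(t)\le g(0)$, and the loss is zero if there is only one edge. Each such time with positive loss therefore carries its own dilemma of length $0$. Their total loss is at most $\Gamma(G,g_\kappa)$.

*The loss on a critical base.* Let $\nu=(a,w)$ be critical, with base $J$ and saturated child $\nu^-$. Put $\psi(\nu)=\max\{\phi(\nu),\phi(\nu^-)\}$. Since $\phi(\nu^-)=w^-g(w-1)$,
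$$w\,g(w-1)\le2\psi(\nu).\tag{6}$$
By Lemma 2, the lanes of Lemma 1 return to $p$ within the zone, so their separation is at most $\chi(\nu)$. As $\nu$ is not saturated, $\chi(\nu)=\phi(\nu)\le w\,g(w^+-1)$. Lemma 1 now gives two bounds:
$$\mathrm{loss}(J)\le3\psi(\nu),\tag{7}$$
$$\mathrm{loss}(J)\le2w\,g(w^+-1)\le4m\,|J|\,g(w^+-1).\tag{8}$$

*Choosing disjoint zones.* Scan the critical cells by decreasing width, breaking ties by decreasing $\psi$. Select a cell if its zone is disjoint from all zones selected so far, and charge it to itself. Otherwise charge it to a previously selected cell whose zone it meets.

Consider the cells charged to a selected cell $\nu=(a,w)$. At most $6w/K(w)\le12m$ of them have width $w$. By (7) and the order of the scan, these contribute a loss of at most $36m\,\psi(\nu)$.

The narrower cells have disjoint bases inside $[a-3w,\ a+4w)$. By (8), each has loss at most $4m\,g(w-1)$ per step of its base. By (6), they contribute at most $28m\,w\,g(w-1)\le56m\,\psi(\nu)$.

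The loss on all critical bases is therefore at most $92m\sum\psi(\nu)$, where the sum is over selected cells. The selected zones are disjoint. Each one with $\psi(\nu)>0$ contains the zone of a dilemma along $p$ whose weight under $g_\kappa$ is at least $\psi(\nu)/2$. So $\sum\psi(\nu)\le2\Gamma(G,g_\kappa)$, and the regret is at most $(184m+1)\,\Gamma(G,g_\kappa)$. □

In particular, (2) shows that $A_3$ has average regret $O(\rho/L)$ under exact lookahead $L\ge2$ and delay $\rho$. It needs to know neither number.

## A matching lower bound on every MDP

We now show that a randomized algorithm also pays for each dilemma. The main obstacle is hedging. An algorithm may wait between the lanes, or stay on the lane from which changing is cheaper. We construct rewards that rule out both.

**Theorem 4.** *For every $m\ge2$, every deterministic MDP $G$ and every uncertainty function $g$,*
$$\Gamma(G,g)\le224\,(m+1)^2\,R(G,g_\kappa).$$

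*Proof.* Fix a path $p$ and dilemmas along it that attain $\Gamma(G,g)$. For each dilemma, an independent fair coin declares one of its two lanes, or edges, *lucky*. We define rewards in its zone that depend on this coin alone. All other rewards are zero.

A reward that does not depend on a coin is announced exactly at time $0$. Any other reward is announced as the interval between its two possible values before a *disclosure time*, and exactly from that time on.

An offline path can follow $p$ between the zones and pass through every lucky lane. Consider a dilemma of weight $\omega$. It suffices to show that this path gains at least $\omega/(224(m+1)^2)$ on any online algorithm in the zone, in expectation. Summing over the zones and then fixing the worst outcome of the coins proves the theorem.

Condition on the other coins and on the algorithm's randomness. The algorithm's states up to and including the disclosure time then do not depend on the remaining coin.

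**Length $0$:** Put $g(0)$ on the lucky edge and disclose after the step. The expected gain is at least $g(0)/2=\omega/2$.

**Length $1\le\ell<2m+2$:** Let the lanes run through layers $b,\dots,d$. Put reward $1$ on their edges, and $g(\ell)$ on each edge leaving the last state of the lucky lane. Disclose at time $b$. Before then, the hidden rewards have lead at least $\ell$, so the input is admissible.

The lucky lane earns $\ell-1+g(\ell)$. A path can earn more than $\ell-1$ only by following the lucky lane from layer $b$. The algorithm is on that lane at time $b$ with probability at most $\frac12$. So the expected gain is at least $g(\ell)/2\ge\omega/(4m+4)$.

**Length $\ell\ge2m+2$:** Put $h=\lfloor\ell/(2m+2)\rfloor$ and $\epsilon=\omega/\ell$. Then
$$h\ge\frac{\ell}{4m+4},\qquad \ell-4h\ge\frac\ell\kappa,\qquad\epsilon\le g(\ell),\qquad2h\epsilon\le\sigma(q,q').$$

We first make both changes of lane expensive. Choose $\hat r$ attaining (1), and a real number $\lambda$ with
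$$F(q_b,q'_d)-\hat r(q)+h\epsilon\ \le\ \lambda\ \le\ \hat r(q')-F(q'_b,q_d)-h\epsilon.\tag{9}$$
This range is nonempty because $\sigma\ge2h\epsilon$. Its lower end is at most $2\ell$ and its upper end is at least $-2\ell$, so we may take $|\lambda|\le2\ell$.

On layer $d$, set $\Phi(q_d)=\lambda$, $\Phi(q'_d)=0$, and $\Phi=-3\ell$ elsewhere. Extend $\Phi$ back to layer $b$ by
$$\Phi(x)=\max_{e:x\to y}\big[\hat r(e)+\Phi(y)\big].$$
Then $|\Phi|\le3\ell$, and each edge $e:x\to y$ has a *reduced cost*
$$c(e)=\Phi(x)-\hat r(e)-\Phi(y)\ge0.$$

A path that ends outside $\{q_d,q'_d\}$ has reward plus terminal value at most $-2\ell$. Together with (9), this shows that $q$ attains $\Phi(q_b)$ and $q'$ attains $\Phi(q'_b)$. So $c$ vanishes on both lanes. By (9) again, every path from $q_b$ to $q'_d$, or from $q'_b$ to $q_d$, has total reduced cost at least $h\epsilon$. Any segment from one lane to the other extends along the lanes to such a path. Therefore
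$$\text{every segment from one lane to the other has reduced cost at least }h\epsilon.\tag{10}$$

Next we turn these costs into bounded rewards. Let
$$\theta_t=\min\Big\{1,\ \frac{t-b}h,\ \frac{d-t}h\Big\},\qquad S=[b+h,\ b+2h),\qquad S'=[d-2h,\ d-h).$$
Since $4h\le\ell-1$, the interval $S$ precedes $S'$. For an edge $e:x\to y$ of a step $t\in[b,d)$, define the raw reward
$$
\begin{aligned}
u(e)={}&\theta_t\,\hat r(e)+(\theta_t-\theta_{t+1})\Phi(y)\\
&+\mathbf 1[t\in S,\ x\text{ is on a lane}]\\
&+\epsilon\,\mathbf 1[t\in S',\ x\text{ is on the lucky lane}].
\end{aligned}
$$
It lies in $[-3\ell/h,\ 3\ell/h+2]$. Thus
$$r(e)=\frac h{7\ell}\Big(u(e)+\frac{3\ell}h\Big)$$
lies in $[0,1]$, and we use it as the reward. Disclose at time $b+2h$. Before then, the hidden rewards have lead at least $\ell-4h$, and $g_\kappa(\ell-4h)\ge g(\ell)\ge\epsilon$. So the input is admissible.

The first line of $u(e)$ equals $-\theta_tc(e)+\theta_t\Phi(x)-\theta_{t+1}\Phi(y)$. Since $\theta_b=\theta_d=0$, it sums to $-\sum_t\theta_tc(e_t)$ along any path. The lucky lane therefore has raw total $h+h\epsilon$, and no path has more.

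If the algorithm visits no lane during $S$, its raw total is at most $h\epsilon\le h$. Otherwise, consider the first lane it visits during $S$. With probability $\frac12$ that lane is unlucky. The algorithm then either collects no bonus during $S'$, or changes lanes while $\theta_t=1$ and pays at least $h\epsilon$ by (10). Either way its raw total is at most $h$.

The expected raw gain is thus at least $h\epsilon/2$, and the expected true gain is at least
$$\frac{h\epsilon}2\cdot\frac h{7\ell}=\frac{h^2\omega}{14\ell^2}\ge\frac{\omega}{224(m+1)^2}.\qquad\square$$

*Proof of Theorem 1.* Our choice of $m$ gives $\kappa^2\le(1+2\delta/5)^2\le1+\delta$, so $(g_\kappa)_\kappa\le g_{1+\delta}$. The minimax regret is monotone in the uncertainty function. Theorem 3, followed by Theorem 4 applied to $g_\kappa$, gives
$$\mathrm{Reg}(A_m;G,g)\le185\cdot224\cdot m(m+1)^2\,R(G,g_{1+\delta}).$$
Finally, $m+1\le8/\delta$. □

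Since $R(G,g)\le\mathrm{Reg}(A_m;G,g)$, Theorems 3 and 4 also bound $R$ and $\Gamma$ by each other, up to the stretch $\kappa$ and factors depending only on $m$.

**Corollary 5.** *Let $D\ge1$, and suppose that $g(2k)\le D\,g(k)$ for all $k$. Then $\mathrm{Reg}(A_6;G,g)\le CD\,R(G,g)$ for every deterministic MDP $G$.*

*Proof.* Dividing all rewards and intervals by $D$ turns an input for $g_2$ into an input for $g$. Hence $R(G,g_2)\le D\,R(G,g)$. Apply Theorem 1 with $\delta=1$. □

This covers, for example, $g(k)=\min\{1,\beta k^\alpha\}$ with $\alpha,\beta>0$, for which $D=2^\alpha$.

## Discussions and Conclusions

**The role of the stretch:** For general $g$, Algorithm 1 needs some stretch. Take exact lookahead $L\ge2m$, and an MDP consisting of one forced step followed by a fork of $L+1$ steps. The minimax regret is zero. At time $1$, however, $A_m$ has not refreshed the last step of the fork, so it can be led to the wrong branch. We do not know whether some other algorithm that is not told $g$ achieves a constant factor without any stretch. Our constants are large and have not been optimized.

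**Computational considerations:** The value function must be recomputed only on the refreshed layers. This takes $O(m\log T)$ single-layer Bellman updates per step, amortized. Moreover, if the table vanishes beyond some layer, the set of optimal first edges does not depend on the graph beyond that layer. Under exact lookahead $L$, the transitions may therefore also be driven by disturbances and revealed only $L$ steps ahead. Theorem 1 then holds for each realized graph, against a competitor that knows that graph in advance.

**MDPs with stochastic transitions:** Algorithm 1 still makes sense here if it maximizes the expected total of its table. The benchmark is the best policy that knows all rewards in advance. The analogue of Theorem 1 is false, because past rewards can partly substitute for a forecast. The example below adapts the multi-scale prediction phenomenon of Drucker (2013) and Qiao and Valiant (2019).

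**Theorem 6.** *Let $L\ge1$, and let $n>2\log_2L+4$ be an integer. There is a stochastic MDP with $2n+1$ states and horizon $T=2^{n+2}$ on which every $A_m$ with exact lookahead $L$ has worst case expected regret at least $T/25$. On the same MDP, an algorithm that sees only past and current rewards has expected regret at most $4T/\sqrt n$ on every input.*

*Proof.* Put $\eta_j=2^{-j}$ for $1\le j\le n$. The process starts in an idle state with two actions $u\in\{0,1\}$. It moves to state $(j,u)$ with probability $\eta_j/(2n)$ and otherwise stays idle. State $(j,u)$ has one action, which returns to idle with probability $\eta_j$ and otherwise stays. By induction, each index $j$ has probability at most $1/(2n)$ at every time. So the idle state always has probability at least $\frac12$.

Let $y_{j,s}=r_s(j,1)-r_s(j,0)$, extended by zero outside $[0,T)$. At time $t$, the advantage of action $1$ over action $0$ is
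$$D_t=r_t(\mathrm{idle},1)-r_t(\mathrm{idle},0)+\frac1{2n}\sum_{j}\sum_{i\ge1}\eta_j(1-\eta_j)^{i-1}y_{j,t+i}.$$
The regret is the expected sum of $|D_t|$ over the idle times at which the worse action is taken.

Define $\hat D_t$ by replacing $y_{j,t+i}$ with $y_{j,t-i}$, and act according to its sign. This loses at most $|D_t-\hat D_t|$ at time $t$. The sequence $2n(D-\hat D)$ is a sum of $n$ convolutions. At frequency $\vartheta$, with $s=|\sin(\vartheta/2)|>0$, the $j$th Fourier multiplier has modulus
$$\frac{2\eta_j|\sin\vartheta|}{\eta_j^2+4(1-\eta_j)s^2}\le4\min\Big\{\frac s{\eta_j},\frac{\eta_j}s\Big\}.$$
The squares of these bounds sum to less than $43$. Cauchy–Schwarz and Parseval give $\sum_t(D_t-\hat D_t)^2\le43T/(4n)$. So the regret is at most $4T/\sqrt n$.

For the lower bound, let $r_t(j,u)=u$, $r_t(\mathrm{idle},0)=\frac14$ and $r_t(\mathrm{idle},1)=0$, with intervals $[0,1]$ beyond lead $L$. The advantage computed from the table is at most
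$$-\frac14+\frac1{2n}\sum_j\min\{1,L\eta_j\}\le-\frac14+\frac{\log_2L+2}{2n}<0.$$
Thus $A_m$ always takes action $0$. For $t<T/2$, however, $D_t\ge\frac12(1-e^{-2})-\frac14>0.18$. The regret is at least $0.18\,T/4>T/25$. □

**Prior work:** The forecast model is due to Garg, Jayram, and Narayanaswamy (2013). So is the idea of planning on lower endpoints and exploiting their monotonicity, which we use in (4). Earlier, Jayram et al. (2001) gave nearly optimal deterministic and randomized algorithms for benefit task systems with exact lookahead. The lower bounds in both papers come from specially chosen systems.

Committing to a plan for several steps is a known remedy for the failures of MPC (Lin et al. 2012; Chen et al. 2016; Müller and Grüne 2016). Non-geometric discounting is another (Schwenkel et al. 2024). The closest adaptive method is that of Wang et al. (2023), who size each planning window by balancing forecast uncertainty against a bound on the switching cost. Exponentially small errors are known under ergodicity (Alden and Smith 1992; Zhang, Nakahira, and Qu 2025). For linear control against a policy class, Xu (2026) proves a converse for individual systems, with a factor that depends on the system. To our knowledge, no earlier result compares one algorithm with the minimax regret of each deterministic MDP under each uncertainty function, with a factor independent of both.

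Several of our tools are borrowed. Updating at several rates is familiar from hierarchical control (Scattolini 2009). The stretch is a form of resource augmentation (Sleator and Tarjan 1985). The separation (1) is a max-plus version of the cross ratio of Birkhoff (1957). Theorem 3 uses a stopping time argument and a Vitali type selection (Stein 1970), and Theorem 4 uses potential based reward shaping (Ng, Harada, and Russell 1999).

Two extensions remain open. One is to restricted reward families, such as linear prices, where our lower bound does not apply. The other is to stochastic transitions, where Theorem 6 shows that a different algorithm would be needed.

## References

Alden, J. M., and Smith, R. L. 1992. Rolling horizon procedures in nonhomogeneous Markov decision processes. *Operations Research* 40:S183–S194.

Birkhoff, G. 1957. Extensions of Jentzsch's theorem. *Transactions of the AMS* 85:219–227.

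Chen, N.; Comden, J.; Liu, Z.; Gandhi, A.; and Wierman, A. 2016. Using predictions in online optimization: Looking forward with an eye on the past. In *ACM SIGMETRICS*.

Drucker, A. 2013. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory* 5(3).

Garg, V. K.; Jayram, T. S.; and Narayanaswamy, B. 2013. Online optimization with dynamic temporal uncertainty: Incorporating short term predictions for renewable integration in intelligent energy systems. In *AAAI*.

Jayram, T. S.; Kimbrel, T.; Krauthgamer, R.; Schieber, B.; and Sviridenko, M. 2001. Online server allocation in a server farm via benefit task systems. In *STOC*.

Lin, M.; Liu, Z.; Wierman, A.; and Andrew, L. L. H. 2012. Online algorithms for geographical load balancing. In *International Green Computing Conference*.

Müller, M. A., and Grüne, L. 2016. Economic model predictive control without terminal constraints for optimal periodic behavior. *Automatica* 70:128–139.

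Ng, A. Y.; Harada, D.; and Russell, S. 1999. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*.

Qiao, M., and Valiant, G. 2019. A theory of selective prediction. In *COLT*.

Scattolini, R. 2009. Architectures for distributed and hierarchical model predictive control: A review. *Journal of Process Control* 19(5):723–731.

Schwenkel, L.; Briem, D.; Müller, M. A.; and Allgöwer, F. 2024. On discount functions for economic model predictive control without terminal conditions. arXiv:2405.14361.

Sleator, D. D., and Tarjan, R. E. 1985. Amortized efficiency of list update and paging rules. *Communications of the ACM* 28(2):202–208.

Stein, E. M. 1970. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Wang, K.; Song, Z.; Theocharous, G.; and Mahadevan, S. 2023. Smoothed online combinatorial optimization using imperfect predictions. In *AAAI*. arXiv:2204.10979.

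Xu, Y. 2026. Online control via counterfactual tracking. arXiv:2607.13029.

Zhang, Z.; Nakahira, Y.; and Qu, G. 2025. Predictive control and regret analysis of non-stationary MDP with look-ahead information. *Transactions on Machine Learning Research*. arXiv:2409.08434.
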